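# A Square-Root Threshold for Frequentist FCR Control by Bayes and Empirical Bayes Intervals

Claude

*Autonomous unpublished manuscript*

**Summary.** Zhao and Hwang (2010) obtained short intervals for selected parameters by controlling the *false coverage rate (FCR)* on average over a prior, instead of at every parameter value. We ask when this concession is needed. Consider $p$ independent normal observations with known variances, and any selection rule, specified in advance, that selects at least $p^{1/2+\eta}$ of the means, where $\eta>0$. The Bayes intervals of any prior, with arbitrary dependence among the means, can then be modified to have frequentist FCR at most $q$ at every parameter vector. With probability tending to one under the prior, the modification only widens each interval by $O(\log\log p/\sqrt{\log p})$ standard errors. A similar result holds for empirical Bayes intervals, simultaneously over all priors under which their posterior FCR is asymptotically at most nominal.

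The exponent $1/2$ is sharp. For $q<1/2$ and at most $p^{1/2-\eta}$ selections, we construct a prior and a rule for which every valid procedure exceeds the Bayes length by a fixed amount, with probability bounded away from zero. As an application, for equal variances and a non-vanishing selected fraction, one valid procedure is asymptotically no longer than the equal-tailed Bayes intervals of any level $q'<q$ under every stationary prior. Our procedures are randomized and come from a minimax theorem; we give no efficient algorithm.

*Keywords*: Dependent parameters; Minimax theorem; Multiplicity; Selective inference.

## 1. Introduction

When a study estimates thousands of parameters, intervals are usually reported for only some of them, chosen after seeing the data. Benjamini and Yekutieli (2005), B-Y below, proposed to control the expected fraction of reported intervals that miss their parameters, the FCR, at every parameter vector. When $R$ out of $p$ normal means are selected, their intervals have a length of order $\sqrt{\log(ep/R)}$.

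Zhao and Hwang (2010) observed that Bayes intervals need no such correction if the FCR is averaged over the prior; see also Yekutieli (2012). This holds for every selection rule and every dependence structure. They therefore replaced the frequentist criterion by control over a class of priors, and obtained much shorter intervals. Their guarantee says nothing outside that class. It leaves a basic question: does the gain in length come from the weaker criterion, or can the same length be had with the full frequentist guarantee?

Later work has approached this question in special settings. Yu and Hoff (2018), and Woody, Padilla and Scott (2022) after selection, use an estimated prior while keeping coverage for each individual parameter. This constraint generally excludes the Bayes intervals. Armstrong, Kolesár and Plagborg-Møller (2022) protect linear shrinkage intervals against all priors with given moments. Kim and Sen (2026) and Xie (2026) estimate oracle sets for independent, identically distributed parameters and study marginal coverage. Weinstein (2021) identifies the oracle for permutation invariant selection, and Hoff and Tokdar (2025) show how costly conditional coverage of a selected mean can be. Adding noise before selection (Rasines and Young, 2023; Leiner *et al.*, 2025) accommodates any rule, but changes what is selected. Müller and Norets (2016) prove that some prior has credible sets with frequentist coverage, but it need not be the scientist's prior. We know of no result that combines frequentist FCR control with Bayes length for general priors and general rules.

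In this paper, we show that the answer depends on whether more or fewer than about $\sqrt p$ parameters are selected. Above this threshold the frequentist guarantee is asymptotically free. We assume no independence, symmetry or moment condition on the prior, and no stability or monotonicity of the rule. Below the threshold the guarantee can have a positive cost.

Section 2 gives the general theorem, its consequence for Bayes intervals, and the matching lower bound. Section 3 treats empirical Bayes intervals. Section 4 applies the results to the class of all stationary priors.

## 2. General Theorem on Frequentist FCR Control

Assume that $X\sim N_p(\theta,\Sigma)$, where $p\ge2$ and $\Sigma$ is known and positive definite. Let $\sigma_i^2=\Sigma_{ii}$, and let $\Lambda$ be the largest eigenvalue of the correlation matrix. For independent observations $\Lambda=1$.

A selection rule is a measurable set $\mathcal R=\mathcal R(X)\subset\{1,\dots,p\}$, with $R$ elements. For closed intervals $CI_i=CI_i(X)$, put
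$$Q=\frac1{\max(R,1)}\sum_{i\in\mathcal R}I(\theta_i\notin CI_i),\qquad FCR_\theta=E_\theta Q.$$
We call a procedure *valid* if $FCR_\theta\le q$ for all $\theta\in\mathbb R^p$. The intervals may depend on the rule, which is given in advance. Some such restriction is necessary. For a fixed $\theta$, selecting exactly the intervals that miss is itself a rule, so one set of intervals that is valid for all rules must have simultaneous coverage.

For a prior $\pi$ on $\mathbb R^p$ and a nominal level $\alpha$, define the *excess*
$$D_\pi(\alpha)=E_\pi\{E_\pi(Q|X)-\alpha\}_+ .\tag{1}$$
It is zero for Bayes intervals with posterior non-coverage at most $\alpha$. It tends to zero under the conditions of Theorem 2.3 or 2.4 of Zhao and Hwang (2010), taken at level $\alpha$.

Our first theorem says that learning the answer to one yes-or-no question about $\theta$ appreciably changes the posterior distributions of at most about $\sqrt p$ coordinates. All proofs are in the Appendix.

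THEOREM 2.1. *Let $(S,\theta)$ have any joint distribution with $S\in\{0,1\}$, and let $X|(S,\theta)\sim N_p(\theta,\Sigma)$. For complex $z$ put*
$$G_i(z)=\mathrm{Cov}\big(S,\ e^{z(\theta_i-X_i)/\sigma_i}\,\big|\,X\big).$$
*Let $d=\sqrt{2\log p}$, $0<\omega\le d/5$ and $0<\gamma\le1$. Then*
$$E\,\#\Big\{i:\max_{|z|\le\omega}|G_i(z)|>\gamma\Big\}\le 3\gamma^{-4}e^{14d\omega}\Lambda\sqrt p .$$

Take $S$ to indicate which of two priors generated $\theta$. Wherever the data do not distinguish the two priors, their marginal posteriors nearly agree outside a set of about $\sqrt p$ coordinates. A rule that selects many more than this cannot concentrate on that set. This leads to the main theorem.

THEOREM 2.2. *Fix a selection rule and $0<\epsilon<q<1$. Let $CI^1,\dots,CI^K$ be any interval procedures, listed in order of preference, with nominal levels $q_j<q$ and excesses $D^j_\pi(q_j)$. Put $\gamma=\epsilon/(11K)$, choose $r>\gamma^{-5}\Lambda\sqrt p$, and let*
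$$\delta=\frac{80\sqrt{\log p}\,\log(1/\gamma)}{\log\{\gamma^5r/(\Lambda\sqrt p)\}}.\tag{2}$$
*Given an index $J\le K$, report $CI^J_i$ widened by $\delta\sigma_i$ on each side. Given $J=K+1$, report the Bonferroni intervals $X_i\pm\sigma_i\sqrt{2\log(p/\gamma)}$. There is a randomized choice $J$, based on $X$, such that*

*(a) $FCR_\theta\le q$ for every $\theta\in\mathbb R^p$;*

*(b) for every prior $\pi$ on $\mathbb R^p$ and every $j\le K$,*
$$P_\pi(J>j,\ R\ge r)\le\frac{D^j_\pi(q_j)+\epsilon}{q-q_j}.$$

One choice $J$ serves all priors. Thus a procedure is rarely passed over under any prior for which it works, although we need not know which priors these are. Taking a single candidate gives the following result.

THEOREM 2.3. *Fix $q\in(0,1)$ and $\eta>0$, and let $p\ge p_0(q,\eta)$. Let $\pi$ be any prior, and let $CI_i^B$ satisfy $P_\pi(\theta_i\notin CI_i^B|X)\le q$ for all $i$. For any rule with $R\ge\Lambda p^{1/2+\eta}$, there is a valid randomized procedure which, with $\pi$-probability at least $1-3/(q\log p)$, reports the intervals $CI_i^B$ widened on each side by at most $\delta_p\sigma_i$. Here*
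$$\delta_p=C_\eta\frac{\log\log p}{\sqrt{\log p}},\tag{3}$$
*and $C_\eta$ depends only on $\eta$.*

The exponent $1/2$ cannot be lowered, even if the valid intervals are allowed to have any form.

THEOREM 2.4. *Let $\Sigma=I$, $0<q<1/2$ and $0<\eta<1/2$. There is $c>0$ with the following property. For all large $p$ and every integer $1\le r\le p^{1/2-\eta}$, there are a prior $\pi$ and a rule with $R=r$ such that every valid procedure, randomized or not, satisfies*
$$P_\pi\Big(\frac1r\sum_{i\in\mathcal R}|CI_i|\ \ge\ \frac1r\sum_{i\in\mathcal R}|CI_i^B|+c\Big)\ge c.$$
*Here $CI_i^B$ is the equal-tailed $1-q$ Bayes interval under $\pi$, and $|\cdot|$ denotes length.*

The prior in Theorem 2.4 is a finite mixture of normal distributions with dependent coordinates. The theorem does not say that every prior incurs a cost below the threshold.

## 3. Empirical Bayes Approach

Now suppose that the prior is unknown. An empirical Bayes method usually supplies intervals at every nominal level, with an excess that tends to zero for each prior in some class. The convergence need not be uniform over the class. We can nevertheless choose the nominal level from the data so that the result is valid.

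THEOREM 3.1. *Fix $q\in(0,1)$ and $\eta>0$, and put $\alpha_n=q(1-1/n)$. For each $p$, let a selection rule and procedures $CI^{[n]}$, $n\ge2$, be given. There is a randomized index $\hat n\ge1$ such that the following procedure is valid for every $p$: report Bonferroni intervals if $\hat n=1$, and otherwise report $CI_i^{[\hat n]}$ widened on each side by at most $\delta_p\sigma_i$. Moreover, $\hat n\to\infty$ in probability under every sequence of priors for which*
$$P_\pi(R\ge\Lambda p^{1/2+\eta})\to1\quad\text{and}\quad D_\pi^{[n]}(\alpha_n)\to0\ \text{ for each fixed }n .$$

**Example:** Let the $X_i$ be independent with variance one. Zhao and Hwang (2010) study the plug-in intervals
$$\hat MX_i+(1-\hat M)\hat\mu\pm z\sqrt{\hat M},$$
where $\hat M$ estimates $M=\tau^2/(1+\tau^2)$. They show that, under each $N(\mu,\tau^2)$ prior with $\tau>0$, the largest posterior non-coverage probability is asymptotically at most nominal. Hence the excess tends to zero.

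Suppose that the $\lceil p^{3/4}\rceil$ largest observations are selected, and let $z_a$ be the upper $a$ quantile of $N(0,1)$. Theorem 3.1 gives intervals that meet the B-Y criterion at every $\theta$. Under each of these normal priors their half length tends in probability to $z_{q/2}\sqrt M$, which is less than that of the unadjusted $z$-interval. The B-Y half length grows like $\sqrt{(\log p)/2}$.

## 4. Application to Stationary Priors

Parameters indexed by time or by position on a chromosome are often dependent, in a way that is hard to model. Let $\theta_1,\dots,\theta_p$ be a segment of an unknown stationary sequence. We impose no mixing, smoothness or moment condition, and atoms are allowed.

Let $b_i(\tau)$ be the lower $\tau$-quantile of $\theta_i$ given all of $X_1,\dots,X_p$, computed under the true prior. The equal-tailed Bayes interval of level $\alpha$ has length $B_i(\alpha)=b_i(1-\alpha/2)-b_i(\alpha/2)$.

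THEOREM 4.1. *Let $\Sigma=I$ and $q\in(0,1)$. For any sequence of selection rules there is a randomized procedure, valid for every $p$, with the following property. Under every stationary prior for which $p/R$ is bounded in probability as $p\to\infty$, and for every $0<q'<q$,*
$$\frac1R\sum_{i\in\mathcal R}\{|CI_i|-B_i(q')\}_+\to0\quad\text{in probability.}$$

The level $q'$ may be arbitrarily close to $q$. The gap allows for posterior quantiles that jump. The proof adapts the sliding-window idea of universal denoising (Weissman *et al.*, 2005; Sivaramakrishnan and Weissman, 2008) to quantiles, and then applies Theorem 3.1.

## 5. Conclusion

For independent normal observations and a rule that is specified in advance and selects at least $p^{1/2+\eta}$ parameters, Bayes length is asymptotically compatible with frequentist FCR control. The same is true for empirical Bayes intervals, under all priors for which their excess vanishes. With at most $p^{1/2-\eta}$ selections and $q<1/2$, the two goals can conflict.

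These results describe what is possible. The choice $J$ is not given in closed form, and the constants in (2) are far too large for practical use. We have not determined the best rate for $\delta_p$, the behavior when $R=p^{1/2+o(1)}$, or the effect of estimating $\Sigma$.

## Appendix: Proofs

In the first three proofs we rescale the coordinates so that $\sigma_i=1$.

**Proof of Theorem 2.1.** Let $m$ be the density of $X$, and let $s(x)=P(S=1|X=x)$. We first prove a lemma. Its calculation is of the same kind as the relation between information and mean square error in Guo, Shamai and Verdú (2005).

LEMMA A.1. $\int|\Sigma\nabla s|^2m\,dx\le\Lambda\sqrt{p/8}$.

Pf: First let $\Sigma=I$. The functions $a=sm$ and $b=(1-s)m$ are convolutions of the standard normal density $\phi$ on $\mathbb R^p$ with two measures whose masses sum to one. For $h=ab/(a+b)$, differentiation gives $\nabla h=(1-s)^2\nabla a+s^2\nabla b$ and
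$$\Delta h=(1-s)^2\Delta a+s^2\Delta b-2m|\nabla s|^2 .$$
Integrate against $\chi(x/n)$, where $\chi$ is a smooth cutoff with values in $[0,1]$ that equals one near the origin. The left side contributes $O(n^{-2})$ because $h$ is integrable. By Fatou's lemma,
$$2\int m|\nabla s|^2\le\int(\Delta a)_++\int(\Delta b)_+\le\int(\Delta\phi)_+=\tfrac12E|\chi_p^2-p|\le\sqrt{p/2}.$$
For general $\Sigma$, apply this to $\Sigma^{-1/2}X$ and use $|\Sigma\nabla s|^2\le\Lambda|\Sigma^{1/2}\nabla s|^2$. ∎

Put $M_i(y)=E(e^{y(\theta_i-X_i)}|X)$. Call $i$ *regular* if $M_i(d)+M_i(-d)\le2e^{d^2}$. Since $EM_i(\pm d)=e^{d^2/2}$, the expected number of irregular indices is at most $pe^{-d^2/2}=1$. For regular $i$ and real $|y|\le d$, Jensen's inequality gives
$$M_i(y)\le2e^{d|y|},\qquad 1/M_i(y)\le M_i(-y)\le2e^{d|y|}.$$

Let $v$ be the $i$-th column of $\Sigma$. The form of the normal density gives, at $X=x$ and for real $y$,
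$$m(x+yv)=m(x)e^{-y^2/2}M_i(y),\qquad G_i(y)=M_i(y)\{s(x+yv)-s(x)\}.$$
In particular $G_i$ is entire, and $|G_i(z)|\le M_i(\mathrm{Re}\,z)$. Define
$$H_i(x)=\frac1{m(x)}\int_{-\omega}^{\omega}\{v\cdot\nabla s(x+uv)\}^2m(x+uv)\,du .$$
By Lemma A.1, $\sum_iEH_i(X)\le2\omega\Lambda\sqrt{p/8}$. For regular $i$, the Cauchy–Schwarz inequality gives
$$\max_{-\omega\le y\le\omega}G_i(y)^2\le8\omega e^{3d\omega+\omega^2/2}H_i .$$

Apply Hadamard's three-circles theorem to $w\mapsto G_i\{\omega(w+1/w)/2\}$ with radii $1,3,9$. The first circle maps onto $[-\omega,\omega]$. The second maps onto an ellipse enclosing the disc $|z|\le\omega$. The third maps into $|z|\le5\omega\le d$, where $|G_i|\le2e^{5d\omega}$. Hence
$$\max_{|z|\le\omega}|G_i(z)|^4\le32\omega e^{13d\omega+\omega^2/2}H_i .$$
By Markov's inequality, the expected count in the theorem is at most
$$1+23\omega^2e^{\omega^2/2}\,e^{13d\omega}\gamma^{-4}\Lambda\sqrt p.$$
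The result follows from $23\omega^2e^{\omega^2/2}\le2e^{5\omega^2}\le2e^{d\omega}$. ∎

**Proof of Theorem 2.2.** The Bonferroni intervals all cover with probability at least $1-\gamma$. If $r>p$, take $J=K+1$. Assume therefore that $r\le p$.

*Step 1: smoothing.* Define $\omega$ by $e^{14d\omega}=\gamma^5r/(\Lambda\sqrt p)$, so that $0<\omega\le d/5$. Put $A=\sqrt{2\log(1/\gamma)}>1$ and $b=A/\omega$. By (2), $\delta\ge2bA$. For any procedure $CI_i=[l_i,u_i]$ and a standard normal $Z$, let
$$g_i(t)=P(t+bZ\notin[l_i-\delta/2,u_i+\delta/2]),\qquad \tilde Q=\frac{I(R\ge r)}{\max(R,1)}\sum_{i\in\mathcal R}g_i(\theta_i),$$
where the probability is over $Z$ only. Since $P(|Z|>A)\le\gamma$,
$$I(t\notin[l_i-\delta,u_i+\delta])-\gamma\le g_i(t)\le I(t\notin[l_i,u_i])+\gamma.\tag{A1}$$
We claim that, for every $(S,\theta)$ as in Theorem 2.1,
$$E\,|\mathrm{Cov}(S,\tilde Q|X)|\le2\gamma .\tag{A2}$$

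Suppose that $|G_i|\le\gamma$ on $|z|\le\omega$. As $G_i(0)=0$, Schwarz's lemma gives $|G_i(z)|\le\gamma|z|/\omega$ there. On the whole imaginary axis $|G_i|\le1/2$. By Fourier inversion, for every $c$,
$$\Big|\mathrm{Cov}\Big(S,\Phi\big(\tfrac{c-\theta_i}b\big)\Big|X\Big)\Big|\le\frac1{2\pi}\int\frac{|G_i(\sqrt{-1}\,y)|}{|y|}e^{-b^2y^2/2}dy\le\frac\gamma\pi+\frac{e^{-A^2/2}}{2\pi A^2}<\frac\gamma2 .$$
Thus $|\mathrm{Cov}(S,g_i(\theta_i)|X)|\le\gamma$ for such $i$. For any other $i$ this covariance is at most $1/4$ in absolute value. By Theorem 2.1 the expected number of those indices is at most $3\gamma r$. This proves (A2).

*Step 2: a game.* Let $\tilde Q_j$ correspond to $CI^j$, and let $\tilde Q_{K+1}=0$, which corresponds to reporting the whole line. Put $q^*=q-(2K+4)\gamma>0$.

Let $\mathcal T$ be the set of $T=(T_1,\dots,T_K)\in L^\infty(\mathbb R^p)^K$ with $T_j\ge0$ and $\sum T_j\le1$. It is convex and weak-\* compact. We read $T_j(x)$ as the probability of choosing $J=j$. Let $\mu=(\mu_0,\dots,\mu_K)$ range over tuples of nonnegative measures on $\mathbb R^p$ with total mass one. Writing $f_\theta$ for the density of $X$, define
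$$\tilde D_j(\mu_j)=\int\Big\{\int(\tilde Q_j-q_j)f_\theta(x)\,\mu_j(d\theta)\Big\}_+dx$$
and
$$\Psi(T,\mu)=\int E_\theta\Big(\sum_{j\le K}T_j\tilde Q_j-q^*\Big)\mu_0(d\theta)+\sum_{j\le K}\Big[(q^*-q_j)\int E_\theta\Big(1-\sum_{l\le j}T_l\Big)\mu_j(d\theta)-\tilde D_j(\mu_j)\Big].$$
The function $\Psi$ is affine and weak-\* continuous in $T$. It is concave in $\mu$, because each $\tilde D_j$ is convex. The minimax theorem of Fan (1953) applies to any function that is convex and lower semicontinuous on a compact convex set in one variable and concave on a convex set in the other. It gives $\min_T\sup_\mu\Psi=\sup_\mu\min_T\Psi$.

*Step 3: the value of the game.* Fix $\mu$, and view it as the joint law of a label in $\{0,\dots,K\}$ and of $\theta$. Let $S_j$ indicate label $j$, and put $s_j=E(S_j|X)$ and $\bar Q_j=E(\tilde Q_j|X)$. Respond by choosing the first $J\le K+1$ with $\bar Q_J\le q^*$.

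The first term of $\Psi$ is then
$$E\{s_0(\bar Q_J-q^*)+\mathrm{Cov}(S_0,\tilde Q_J|X)\}\le2\gamma .$$
Here (A2) applies because $J$ is a function of $X$, so $CI^J$ is itself a procedure. On $\{J>j\}$ we have $\bar Q_j>q^*$. Therefore
$$(q^*-q_j)s_jI(J>j)\le\{s_j(\bar Q_j-q_j)\}_+\le\big[E\{S_j(\tilde Q_j-q_j)|X\}\big]_++|\mathrm{Cov}(S_j,\tilde Q_j|X)| .$$
The first term on the right has expectation $\tilde D_j(\mu_j)$. So each bracket in $\Psi$ is at most $2\gamma$. By Step 2, there is a single $T$ with
$$\Psi(T,\mu)\le2(K+1)\gamma\quad\text{for all }\mu.\tag{A3}$$

*Step 4.* Draw $J$ according to this $T$ when $R\ge r$, and put $J=K+1$ otherwise. In (A3) take $\mu_0$ to be the unit mass at $\theta$. With (A1) and the Bonferroni bound, this gives
$$FCR_\theta\le q^*+2(K+1)\gamma+2\gamma=q.$$
Next take $\mu_j=\pi$. By (A1), $\tilde D_j(\pi)\le D_\pi^j(q_j)+\gamma$. Hence
$$(q-q_j)P_\pi(J>j,R\ge r)\le D^j_\pi(q_j)+\gamma+2(K+1)\gamma+(q-q^*)\le D_\pi^j(q_j)+\epsilon .\qquad∎$$

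**Proof of Theorem 2.3.** Put $\alpha=1/\log p$. Apply Theorem 2.2 with $K=1$, $CI^1=CI^B$, $q_1=q$, target level $q+\alpha$, $\epsilon=\alpha^2$ and $r=\Lambda p^{1/2+\eta}$. For large $p$, (2) is bounded by (3). The excess is zero, so $P_\pi(J=2)\le\alpha$.

Now switch to the Bonferroni intervals independently with probability $2\alpha/q$. The FCR becomes at most $(1-2\alpha/q)(q+\alpha)+\gamma\le q$. The total $\pi$-probability of using the Bonferroni intervals is at most $3\alpha/q$. ∎

**Proof of Theorem 2.4.** We need two priors with overlapping marginal distributions whose posteriors disagree on almost $\sqrt p$ coordinates. Write $\xi_i=|\theta_i-2X_i/3|$.

LEMMA A.2. *Let $0<\gamma<1$ and $0<\eta<1/2$. There are positive constants $z,c,f$ such that, with $z'=z+(2z+1)/\gamma$, the following holds for all large $p$. There are priors $\pi,\nu$ and an event $\mathcal E$ determined by $X$ for which:*

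*(i) under both priors, a fixed set of at least $p/2$ coordinates are i.i.d. $N(0,2)$ and independent of the others;*

*(ii) the likelihood ratio $\varrho(X)=dP_\nu/dP_\pi$ is at most $f$, it is at least $c$ on $\mathcal E$, and $P_\pi(\mathcal E)\ge c$;*

*(iii) on $\mathcal E$, at least $p^{1/2-\eta}$ indices satisfy*
$$P_\pi(\xi_i>z|X)\le\gamma,\qquad P_\nu(\xi_i\le z'|X)\le\gamma.\tag{A4}$$

We first deduce the theorem. Choose $\gamma\le q/2$ with $g=1-2q-3\gamma>0$. By shrinking $\mathcal E$ and $c$, we may assume that $a\le\varrho\le(1+\gamma)a$ on $\mathcal E$ for some $a\ge c$. On $\mathcal E$, select $r$ indices that satisfy (A4); their Bayes intervals have length at most $2z$. Off $\mathcal E$, select $r$ of the coordinates in (i).

Take any valid procedure. Let $Q_\pi$ and $Q_\nu$ be the expectations of $Q$ under the two priors, given $X$ and any auxiliary randomization. Validity implies
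$$E_\pi W\le0,\qquad W=(Q_\pi-q)+(\varrho/a)(Q_\nu-q).$$
Always $W\ge-C$, where $C=1+f/c$. For $0<\delta\le1$, let $\mathcal H$ be the event that the average selected length is less than the average Bayes length plus $\delta$.

On $\mathcal H\cap\mathcal E$, at most a fraction $\gamma$ of the selected intervals have length $z'-z$ or more. Each of the others either avoids $\{\xi_i\le z\}$ or lies inside $\{\xi_i\le z'\}$. By (A4), $Q_\pi+Q_\nu\ge(1-\gamma)^2$, and so $W\ge g$.

On $\mathcal H\setminus\mathcal E$, both posteriors of a selected parameter are $N(2X_i/3,2/3)$. The least non-coverage of an interval is a convex decreasing function of its length, with slope at least $-1$. So $Q_\pi=Q_\nu\ge q-\delta$ and $W\ge-C\delta$.

Combining the cases gives $0\ge gc-C\delta-(g+C)P_\pi(\mathcal H^c)$. Taking $\delta=gc/(2C)$ proves the theorem. ∎

Pf of Lemma A.2: The construction combines three known devices. They are binned random codes (Wyner, 1975) used in their critical window (Polyanskiy, Poor and Verdú, 2010), secret sharing (Shamir, 1979), and recursive majority, whose influence exponent approaches $1/2$ (Mossel and O'Donnell, 2003).

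Let $n=2t-1\ge3$ and $\psi(u)=P\{\mathrm{Bin}(n,u)\ge t\}$. Then $\psi(1/2)=1/2$, and
$$\lambda=\max\psi'=n\binom{n-1}{t-1}2^{-(n-1)}>1$$
is of order $\sqrt n$. Fix $n$ so large that
$$\Big(\frac12-\eta\Big)\Big(1+\frac{\log n}{2\log\lambda}\Big)<1.\tag{A5}$$
Let $\mathbb F$ be the field with $f$ elements, for a prime $f>n$ chosen in Step 3. Let $k$ be large, and put $\beta=k^{-1/2}$. The constants $c,C$ below may depend on $\gamma,n,f$, but not on $k$.

*Step 1: one block.* A block encodes an input $y\in\mathbb F$ in $k$ parameters. Its *design* consists of an integer $N$ and of $fN$ independent $N(0,I_k)$ codewords, $N$ for each symbol. A *true* codeword $U$ is drawn uniformly from those of symbol $y$. Then $\theta\sim N(U,I_k)$ and $X\sim N(\theta,I_k)$. The *output* $\mathcal D$ consists of the design and $X$.

Give a codeword $u$ the weight $w(u)=\phi_2(X-u)/\{N\phi_3(X)\}$, where $\phi_v$ is the $N(0,vI_k)$ density. Let $P_0$ be the posterior given $\mathcal D$ for a uniform input. It gives the codewords probabilities $p_j$ proportional to their weights. Let $\mu_y$ be the probability that it gives to symbol $y$.

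Given $N$ and $X$, the true codeword is $N(X/3,2I_k/3)$. It is independent of the false codewords, which remain i.i.d. $N(0,I_k)$. Thus $\log w(U)$ is conditionally distributed as
$$\tfrac k2\log\tfrac32-\log N+\tfrac16\{|X|^2-\chi_k^2(2|X|^2/3)\}.\tag{A6}$$
The noncentral chi-square variable contains an independent $\chi^2_{k-1}$ summand, so its density is at most $C\beta$. Consequently the $P_0$-log-odds $L^*$ of the true codeword have density at most $C\beta$.

Let $L$ be the $P_0$-log-odds of the most probable codeword, and let $\hat y$ be its symbol. Call the block *open* if $L\ge0$, and *closed* otherwise. By symmetry, the law of $(L,I(\hat y\ne y))$ does not depend on the input. In an open block the most probable codeword is true with posterior probability at least $1/2$. Hence
$$L\text{ has density at most }C\beta\text{ on }[0,\infty),\qquad P(\hat y\ne y|L)\le e^{-L}.\tag{A7}$$
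For a uniform input the $p_j$ are exchangeable. The variance formula for sampling without replacement therefore gives
$$E\Big\{\sum_y(\mu_y-1/f)^2;\text{closed}\Big\}\le E\Big\{\sum_jp_j^2;\text{closed}\Big\}\le E(e^{L^*};L^*<0)\le C\beta.\tag{A8}$$

These bounds hold for every $N$. For $N=1$, the probability of being open tends to one as $k\to\infty$, by (A6) and because the total false weight has mean $f-1$. For fixed $k$ it tends to zero as $N\to\infty$, by the law of large numbers. We may therefore make $N$ random, on three values, so that
$$P(\text{open})=1/2,\qquad P\{N=\lceil(3/2)^{k/2}\rceil\}=1/3.$$

*Step 2: information passed by a block.* We show that for every Markov chain $A\to y\to\mathcal D$, the mutual information $\mathsf I$ satisfies
$$\mathsf I(A;\mathcal D)\le(1/2+C\beta)\,\mathsf I(A;y).\tag{A9}$$
Compare Ordentlich and Polyanskiy (2022). Relative to the output law for a uniform input, input $y$ has output density $a_y=f\mu_y$. For input laws $P,P'$, write $a_P=\sum P_ya_y$. The Cauchy–Schwarz inequality bounds $(a_P-a_{P'})^2/a_{P'}$ in two ways, by
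$$\sum_y\frac{(P_y-P'_y)^2}{P'_y}a_y\qquad\text{and by}\qquad\chi^2(P\|P')\sum_{y<y'}\frac{P'_yP'_{y'}(a_y-a_{y'})^2}{a_{P'}} .$$
The first bound integrates to $\chi^2(P\|P')/2$ over the open outputs. In the second, $a_{P'}\ge P'_yP'_{y'}(a_y+a_{y'})$, and $(a_y-a_{y'})^2/(a_y+a_{y'})\le C\sum_{y''}(\mu_{y''}-1/f)^2$. By (A8), the second bound integrates to at most $C\beta\chi^2(P\|P')$ over the closed outputs.

So the block contracts $\chi^2$ by the factor $1/2+C\beta$. The identity
$$\mathrm{KL}(P\|P')=\int_0^1\chi^2\{P\|P+u(P'-P)\}\,\frac{du}u$$
gives the same contraction for the Kullback–Leibler divergence, and (A9) follows.

*Step 3: critical blocks.* Call an output *$y$-critical* if $\mu_y\ge c_0$ and at least $c_1k$ coordinates satisfy
$$P_0(\xi_i>z)\le\gamma/2,\qquad P_0(\xi_i\le z'\,|\,y)\le\gamma/2.\tag{A10}$$
We show that, for suitable $z,f,c_0,c_1$, input $y$ gives a $y$-critical output with probability at least $c\beta$.

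With probability bounded below, $N=\lceil(3/2)^{k/2}\rceil$ and $\big||X|^2-3k\big|\le\sqrt k$. In this case (A6) has density at least $b\beta$ on $[-\sqrt k,\sqrt k]$, for an absolute constant $b>0$. To see this, write $\chi_k^2(\kappa)=\chi^2_{k-1}+(Z+\sqrt\kappa)^2$, restrict to $|Z|\le1$, and apply Stirling's formula to the central density.

Let $\mathcal I$ be the set of $i$ with $P(\xi_i\le z'|U,X)\le\gamma/4$. The pairs $(U_i,X_i)$ are i.i.d., and $\theta_i-2X_i/3$ is conditionally $N(U_i/2-X_i/6,\,1/2)$. So for any fixed $z'$ there is $c_1>0$ such that $|\mathcal I|\ge2c_1k$ except with exponentially small probability. Put $w_0=40/\gamma$. With probability at least $c\beta$, all the conditions so far hold and $w_0\le w(U)\le2w_0$. Condition on such $N,U,X$.

For a false codeword $U'$ and any $h\ge0$, the expectation of $w(U')h(U')$ is $N^{-1}$ times the mean of $h$ under $N(X/3,2I_k/3)$. Put $e_i(u)=P(\xi_i>z|U=u,X)$ and $e=P(|N(0,2/3)|>z)$. By Markov's inequality, each of the following has probability at least $0.9$:

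- the false codewords of symbol $y$ have total weight at most $10$;
- all false codewords together have weight at most $10f$;
- $\sum_{i\in\mathcal I}\sum_{\text{false }u}w(u)e_i(u)\le10f|\mathcal I|e$.

Also, $\sum_{\text{false}}wI(w\le1)$ has mean at least $(f-1)b$ and variance at most its mean. For large $f$ it is therefore at least $fb/4$ with probability at least $0.9$.

Suppose that all four events occur. Then at least half of the $i\in\mathcal I$ satisfy
$$P_0(\xi_i>z)\le\frac{2w_0+20fe}{fb/4},$$
which is at most $\gamma/2$ once $z$ and $f$ are large. Given $y$, the true codeword has $P_0$-probability at least $w_0/(w_0+10)\ge1-\gamma/4$. This gives the second part of (A10) for all $i\in\mathcal I$. Finally, $\mu_y\ge c_0=w_0/(2w_0+10f)$. The claim follows.

Let $\rho$ be the probability that a block is critical for some symbol. It does not depend on the input, and $\rho\ge c\beta$. By symmetry, and since $a_y\ge fc_0$ on $y$-critical outputs,
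$$P(y\text{-critical}\mid\text{input }y)\ge c_0\rho.\tag{A11}$$

*Step 4: a tree of blocks.* Let $\zeta\in(0,1)$ be a small constant, chosen after all those above. Let $\ell$ be the largest integer with $\beta\lambda^\ell\le\zeta$. Take the $n$-ary tree of depth $\ell$, and give its root a uniform symbol $Y$. A node with symbol $y$ draws a uniform polynomial over $\mathbb F$ of degree less than $t$ with value $y$ at $0$. It gives the values at $1,\dots,n$ to its children. Each leaf feeds its symbol to its own block, and the blocks use independent randomness.

Any $t$ children determine their parent's symbol, and any $t-1$ are independent of it. By induction, a set of leaves determines the symbol of a node if it wins the recursive majority vote below that node, and is independent of that symbol otherwise.

For a node $v$ of height $h$, let $y_v$ be its symbol and $\mathcal D_v$ the outputs below it. Define its value $L_v$ as the median of its children's values, and call $v$ open if $L_v\ge0$. The values are independent of all symbols, and $P(v\text{ open})=1/2$. By (A7) and $\psi'\le\lambda$, we have $P(0\le L_v\le x)\le C\beta\lambda^hx$. Define $\hat y_v$ by interpolating the guesses of the $t$ children with the largest values. We claim that
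$$P(\hat y_v\ne y_v\mid v\text{ open})\le C\beta\lambda^h,\qquad \mathsf I(y_v;\mathcal D_v\mid v\text{ closed})\le C(\beta\lambda^h)^{1/2}.\tag{A12}$$

If $v$ is open and its guess is wrong, some leaf used in the interpolation is wrong. Let that leaf have value $x$. Values do not increase along its path to $v$, so they all lie in $[0,x]$. At height $j<h$ on this path, $t-1$ siblings have value at least $0$ and the other $t-1$ have value at most $x$. So either exactly $t-1$ siblings are open, or some sibling has value in $[0,x]$. This has probability at most $\lambda/n+C\beta\lambda^jx$, and these events are independent over $j$. Summing over leaves and using (A7),
$$P(v\text{ open},\hat y_v\ne y_v)\le n^h\int_0^\infty C\beta e^{-x}\prod_{j<h}\Big(\frac\lambda n+C\beta\lambda^jx\Big)dx\le C\beta\lambda^h\int_0^\infty e^{-x+C\zeta x}dx .$$
For small $\zeta$ this proves the first claim.

For the second we use the erasure comparison of Polyanskiy and Wu (2017). Replace the blocks, one at a time, by channels that reveal their input with probability $1/2+C\beta$ and otherwise reveal nothing. By the chain rule and (A9), applied conditionally on the other outputs, no replacement decreases the information about $y_v$. After all replacements, that information is $\log f$ times the $h$-fold iterate of $\psi$ at $1/2+C\beta$. Hence
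$$\tfrac12\mathsf I(y_v;\mathcal D_v|\text{open})+\tfrac12\mathsf I(y_v;\mathcal D_v|\text{closed})=\mathsf I(y_v;\mathcal D_v)\le(\tfrac12+C\beta\lambda^h)\log f .$$
By the first claim and Fano's inequality, $\mathsf I(y_v;\mathcal D_v|\text{open})\ge\log f-C(\beta\lambda^h)^{1/2}$. This completes (A12).

*Step 5: pivotal leaves.* Call a leaf $g$ *pivotal* if, at every level of its path to the root, exactly $t-1$ siblings are open. This has probability $(\lambda/n)^\ell$, and it depends only on the outputs $\mathcal D_{-g}$ of the other blocks.

Condition on a pivotal pattern of open and closed siblings. The symbols of the open siblings are jointly independent of $Y$. Given these symbols, $y_g$ and the symbol of each closed sibling are bijective functions of $Y$. Let $\hat A$ be the bijection from $Y$ to $y_g$ computed from the guesses of the open siblings. Summing (A12) along the path gives
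$$P\{y_g\ne\hat A(Y)\}\le C\zeta,\qquad \mathsf I(Y;\mathcal D_{-g})\le\sum_{\text{closed siblings }v}\mathsf I(y_v;\mathcal D_v|v\text{ closed})\le C\zeta^{1/2}.$$
For the second bound we revealed the open siblings' symbols and used the conditional independence of the outputs given the symbols.

Compare the law of $(Y,y_g)$ given $\mathcal D_{-g}$ with the *ideal* law, under which $Y$ is uniform and $y_g=\hat A(Y)$. By Pinsker's inequality, their expected total variation distance is at most $C\zeta^{1/4}$. Call $g$ *good* if it is pivotal and this distance is at most $\zeta^{1/8}$. For small $\zeta$, a pivotal leaf is good with probability at least $1/2$.

Call $g$ *active* if it is good and its block is $\hat A(0)$-critical. Given $\mathcal D_{-g}$ with $g$ good, the input equals $\hat A(0)$ with probability at least $1/(2f)$. By (A11), the number $N_a$ of active leaves satisfies $EN_a\ge c\rho\lambda^\ell$.

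Two leaves whose nearest common ancestor has height $h\ge1$ are both pivotal with probability at most $(\lambda/n)^{\ell+h-2}$. This follows by dropping the conditions among the children of that ancestor, which leaves independent events. There are at most $n^{\ell+h}$ such pairs. So the number of pivotal leaves has second moment at most $C\lambda^{2\ell}$. Given which blocks are open, the blocks are critical independently, each with probability at most $2\rho$. Thus
$$EN_a^2\le C\{\rho\lambda^\ell+(\rho\lambda^\ell)^2\}.$$
Since $\rho\lambda^\ell\ge c\zeta/\lambda$, the probability $P(N_a>0)\ge(EN_a)^2/EN_a^2$ is bounded below uniformly in $k$.

*Step 6: the two priors.* Let $g$ be active. The posterior given all outputs is obtained by reweighting the law of $(Y,y_g)$ given $\mathcal D_{-g}$ by $\mu_{y_g}\le1$. Under the ideal law the normalizing constant is $1/f$. So the joint posterior of $Y$, $y_g$ and the parameters of block $g$ is within $C\zeta^{1/8}$, in total variation, of $P_0$ with $Y=\hat A^{-1}(y_g)$. For small $\zeta$, (A10) now shows that, given all outputs,
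$$P(Y=0)\ge c_0/2,\qquad P(\xi_i>z)\le\gamma,\qquad P(\xi_i\le z'|Y=0)\le\gamma$$
for at least $c_1k$ coordinates $i$.

Take $k=\lceil p^{1/2-\eta}/c_1\rceil$. The blocks use $kn^\ell\le k^{1+\log n/(2\log\lambda)}$ coordinates, which is at most $p/2$ for large $p$ by (A5). Let the remaining parameters be independent $N(0,2)$.

Fix a realization of all the designs for which the conditional probability of $\mathcal E=\{N_a>0\}$ is at least its average. Let $\pi$ be the resulting law of $\theta$, and let $\nu$ be its law given $Y=0$. The designs are independent of $Y$, so $\varrho(X)=fP(Y=0|X)$. Properties (i)–(iii) follow. ∎

**Proof of Theorem 3.1.** For the finitely many small $p$, take $\hat n=1$ and use Bonferroni intervals of level $q$. Otherwise apply Theorem 2.2 with $K=\lfloor\log p\rfloor$, $\epsilon=(\log p)^{-2}$ and $r=\Lambda p^{1/2+\eta}$. List the candidates as $CI^{[K+1]},\dots,CI^{[2]}$, with nominal levels $\alpha_{K+1},\dots,\alpha_2$, and put $\hat n=K+2-J$. Then (2) is bounded by (3), and part (a) gives validity. For fixed $n\ge2$, part (b) gives
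$$P_\pi(\hat n<n)\le P_\pi(R<r)+\frac nq\{D_\pi^{[n]}(\alpha_n)+\epsilon\}\to0 .\qquad∎$$

**Proof of Theorem 4.1.** Let $F_i$ be the posterior distribution function of $\theta_i$.

LEMMA A.3. *For each $\tau\in(0,1)$ there are statistics $h_i(\tau)$, not depending on the prior, such that under every stationary prior*
$$\frac1p\sum_iE\,e_i(\tau)\to0,\qquad e_i(\tau)=\int_{b_i(\tau)}^{h_i(\tau)}\{F_i(u)-\tau\}\,du\ge0 .$$

Pf: Let $\rho(x)=x\{\tau-I(x<0)\}$ be the check loss. Then $e_i(\tau)$ is the excess posterior loss of $h_i(\tau)$ over $b_i(\tau)$.

For each $k$, take a countable set of Lipschitz functions that is uniformly dense in $C_c(\mathbb R^{2k+1})$. List their union as $g_1,g_2,\dots$. Viewed as functions of a centered window, they are dense in $L^1$ of any probability measure on $\mathbb R^{\mathbb Z}$. For such a $g$ put $h_i^g(X)=X_i+g(X_{i-k},\dots,X_{i+k})$, with unobserved entries set to zero, and let
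$$A_p(g)=\frac1p\sum_i\{\rho(\theta_i-h_i^g(X))-\rho(\theta_i-X_i)\}.$$

We first find statistics $\hat A_p(g)$ with $\sup_\theta E_\theta|\hat A_p(g)-A_p(g)|\to0$. We use the normal splitting of Rasines and Young (2023) and Leiner *et al.* (2025). For $a>0$ and an independent $Z\sim N(0,I)$, the vectors $U=X+aZ$ and $V=X-Z/a$ are independent given $\theta$, and $V_i\sim N(\theta_i,1+a^{-2})$. Replacing $X$ by $U$ changes $A_p(g)$ by at most $C_ga$ in mean.

Choose a Schwartz function $\kappa$ with compactly supported Fourier transform, $\int\kappa=1$ and $\int|u\kappa(u)|du\le a$. It is the convolution of the $N(0,1+a^{-2})$ density with a Schwartz function $\tilde\kappa$. The function $\tilde\rho=\rho*\tilde\kappa$ is Lipschitz, and $|E_\theta\tilde\rho(V_i-c)-\rho(\theta_i-c)|\le a$ for every $c$. Given $U$, the terms of
$$\frac1p\sum_i\{\tilde\rho(V_i-h_i^g(U))-\tilde\rho(V_i-U_i)\}$$
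are independent and bounded. So this average estimates $A_p(g)$ with mean absolute error at most $(C_g+2)a+C_{g,a}p^{-1/2}$, for all $\theta$. Integrating out $Z$ and letting $a\to0$ slowly gives $\hat A_p(g)$.

Let $N_p\to\infty$ so slowly that the sum of these uniform errors over $g_1,\dots,g_{N_p}$ tends to zero. Let $\hat g$ minimize $\hat A_p$ over this list, and put $h_i(\tau)=h_i^{\hat g}(X)$. Extend the process to all integers. By stationarity,
$$\limsup_p\frac1p\sum_iE\rho\{\theta_i-h_i(\tau)\}\le\inf_gE\rho(\theta_0-X_0-g)=E\rho(\theta_0-b^\infty),$$
where $b^\infty$ is the $\tau$-quantile of $\theta_0$ given the entire two-sided sequence of observations. The equality holds by density, since $E|b^\infty-X_0|\le E|\theta_0-X_0|/\min(\tau,1-\tau)<\infty$. Finally, $E\rho\{\theta_i-b_i(\tau)\}\ge E\rho(\theta_0-b^\infty)$, because $b_i(\tau)$ uses fewer observations. Subtraction proves the lemma. ∎

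Monotonicity of $F_i$ gives, for $t>0$ and $\tau_1<\tau<\tau_2$,
$$F_i\{h_i(\tau)-t\}\le\tau+\frac{e_i(\tau)}t,\qquad F_i\{h_i(\tau)+t\}\ge\tau-\frac{e_i(\tau)}t,\tag{A13}$$
$$b_i(\tau_1)-\frac{e_i(\tau)}{\tau-\tau_1}\le h_i(\tau)\le b_i(\tau_2)+\frac{e_i(\tau)}{\tau_2-\tau}.\tag{A14}$$
Define
$$l_i^n=\max_{2\le m\le n}\{h_i(\alpha_m/2)-1/m\},\qquad u_i^n=\min_{2\le m\le n}\{h_i(1-\alpha_m/2)+1/m\},$$
and let $CI_i^{[n]}=[l_i^n,\max(l_i^n,u_i^n)]$. By (A13),
$$P(\theta_i\notin CI_i^{[n]}|X)\le\alpha_n+\sum_{m=2}^nm\{e_i(\alpha_m/2)+e_i(1-\alpha_m/2)\}.$$
Since $p/R$ is bounded in probability, Lemma A.3 shows that the last sum, averaged over $\mathcal R$, tends to zero in probability. As $Q\le1$, it follows that $D_\pi^{[n]}(\alpha_n)\to0$. Theorem 3.1 with $\eta=1/4$ now gives a valid procedure with $\hat n\to\infty$ in probability.

Fix $n$ with $\alpha_n>q'$. The length of $CI_i^{[n]}$ does not increase with $n$. So on $\{\hat n\ge n\}$, (A14) gives
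$$|CI_i|\le B_i(q')+\frac2n+2\delta_p+\frac{2\{e_i(\alpha_n/2)+e_i(1-\alpha_n/2)\}}{\alpha_n-q'}.$$
Average the positive excess over $\mathcal R$, let $p\to\infty$, and then let $n\to\infty$. ∎
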